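\documentclass[11pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Critical Order of the S-DRIP for Sparse Phase Retrieval via the $\ell_q$-Analysis Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}\,\,
Stable recovery in real sparse phase retrieval is often derived from the strong dictionary restricted isometry property (S-DRIP) of order $tk$. Conditions are known for $t\ge2$, and Huo and Xiao \cite{HX25} proposed one for $0<t<\frac43$. We ask how small $t$ can be if the constants in the condition must be attainable. The best attainable ratio of the two S-DRIP constants tends to $\kappa_*\approx14.02$, and no matrix satisfies the condition of \cite{HX25} once the order and the dimension are at least three. Our main result is that the critical order is an explicit number $t_*\approx1.562$. For $t\le t_*$, no bound $\kappa>\kappa_*$ on the ratio implies even the uniqueness of $k$-sparse signals. For every $t>t_*$, some bound $\kappa>\kappa_*$ implies stable recovery via the $\ell_q$-analysis model, for all large $k$, all Parseval frames, and all $q$ below an absolute constant. The $\ell_1$-analysis model needs an order strictly larger than $t_*$.

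\section{Introduction}\label{sec:1}
Real phase retrieval asks for a signal $x_0\in\R^n$, up to a global sign, from the magnitudes $|Ax_0|$, where $A=[a_1,\dots,a_m]^*\in\R^{m\times n}$. Suppose that $D\in\R^{n\times N}$ is a Parseval frame and that $D^*x_0$ is nearly $k$-sparse. Then $x_0$ can be estimated by the $\ell_q$-analysis model
\begin{equation}\label{model}
\min\|D^*x\|_q^q\quad\mbox{subject to}\quad\||Ax|-|Ax_0|\|_2\le\epsilon,
\end{equation}
where $0<q\le1$ and $\epsilon$ is the noise level.

For linear measurements, the restricted isometry property (RIP) of order $tk$ gives a useful guarantee for every $t>0$. The sharp conditions for $\ell_1$ minimization are $\delta_{tk}<\sqrt{1-1/t}$ for $t\ge\frac43$ \cite{CZ14} and $\delta_{tk}<t/(4-t)$ for $t<\frac43$ \cite{ZL18}. Gaussian matrices satisfy them, because their RIP constants can be made arbitrarily small. For phaseless measurements, Voroninski and Xu \cite{VX16} introduced the strong RIP. It asks for bounds $\theta_-,\theta_+$ that hold for every submatrix with at least half of the rows. Gao, Wang and Xu \cite{GWX16} deduced stable recovery from it.

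Gao \cite{Gao17} adapted this property to dictionaries, under the name S-DRIP, and treated (\ref{model}) for $q=1$ and
\begin{equation}\label{gao}
t\ge\max\{(2\theta_--\theta_-^2)^{-1},(2\theta_+-\theta_+^2)^{-1}\}.
\end{equation}
Cao and Huang \cite{CH22} treated $0<q\le1$ with $t\ge2$, and Huo and Xiao \cite{HX25} treated $0<t<\frac43$. Xia and Xu \cite{XX25} used a different hypothesis, a bi-Lipschitz condition of order larger than $4k$. The S-DRIP constants, however, cannot both be close to one. This raises the following question about the range studied in \cite{HX25}: \emph{at which orders $tk$ does an S-DRIP with attainable constants imply recovery?}

We answer this question for large $k$. Let $L(X)$ be the contribution to $\E X^2$ of the lower half of the distribution of $X^2$. Let $g$ be standard normal, and let $\beta$ be an independent fair $\{0,1\}$-valued variable. The limit of the attainable ratios $\theta_+/\theta_-$ is $\kappa_*=1/L(g)\approx14.02$. The critical order $t_*\approx1.562$ is the unique root in $(0,2)$ of
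\begin{equation}\label{tstar}
L\big(\sqrt t\,\beta+\sqrt{1-t/2}\,g\big)=L(g).
\end{equation}
For $t\le t_*$ there are matrices with ratio at most any given $\kappa>\kappa_*$ for which every decoder fails. Thus no choice of such a bound can repair the condition of \cite{HX25}. For $t>t_*$ and small $q$, a ratio close to $\kappa_*$ guarantees stable recovery by (\ref{model}). The usual proof applies a linear RIP theorem to one half of the rows, and this cannot work for $t\le1.857$ (Remark~\ref{rem:linear}). We show instead that a nearly optimal ratio forces a central limit theorem for most rows of $A$.

Section~\ref{sec:2} contains notation and lemmas. Section~\ref{sec:3} determines the attainable constants and gives the counterexamples. Section~\ref{sec:4} proves the recovery theorem, and Section~\ref{sec:5} concludes. The longer proofs of lemmas are in the appendix.

\section{Preliminaries}\label{sec:2}
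Throughout, $DD^*=I_n$. Hence $D^*$ is an isometry, $D^*D$ is an orthogonal projection, and the columns $d_j$ of $D$ have norm at most one. We write $\R^N_s$ for the set of $s$-sparse vectors, $D\R^N_s$ for its image, and $\sigma_k(z)_q=\min_{z'\in\R^N_k}\|z-z'\|_q$. For $I\subseteq[1:m]=\{1,\dots,m\}$, the matrix $A_I$ consists of the rows indexed by $I$.

\begin{Definition}\cite[S-DRIP]{Gao17}
The matrix $A$ satisfies the S-DRIP of order $s$ with constants $0<\theta_-\le\theta_+$ if
\[
\theta_-\|x\|_2^2\le\|A_Ix\|_2^2\le\theta_+\|x\|_2^2
\quad\mbox{for all }x\in D\R^N_s\mbox{ and }|I|\ge m/2.
\]
We call $\theta_+/\theta_-$ the ratio.
\end{Definition}

The customary requirement $\theta_+<2$ only fixes the scale of $A$, and we omit it. Order $tk$ means $s=\lfloor tk\rfloor$.

For a square integrable random variable $X$, define
\begin{equation}\label{L}
L(X)=\max_{\tau\ge0}\big\{\E\min(X^2,\tau)-\tau/2\big\}.
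\end{equation}
The maximum is attained at a median $\tau\le2\E X^2$ of $X^2$. Its value is the integral over $(0,\frac12)$ of the quantile function of $X^2$ (compare \cite{RU00}). Consequently $L(cX)=c^2L(X)$, the functional $\sqrt L$ is $1$-Lipschitz in $L^2$, and $L(X)\le\E X^21_\Omega$ whenever $\PP(\Omega)\ge\frac12$.

We regard $\xi\in\R^m$ as the random variable $\xi_i$ with $i$ uniform on $[1:m]$, and write $\E_i$ for the average over $i$. Then
\begin{equation}\label{Lvec}
0\le\frac1m\min_{|I|\ge m/2}\|\xi_I\|_2^2-L(\xi)\le\frac1m\E_i\xi_i^2,
\end{equation}
and the difference is zero for even $m$.

Let $g$ be standard normal, with density $\phi$ and tail function $\bar\Phi$, and let $\beta_p$ be a Bernoulli variable of mean $p$. Both are always independent of all other variables. With $\rho_0=0.67448\ldots$ the median of $|g|$, put
\[
\gamma=L(g)=\tfrac12-2\rho_0\phi(\rho_0)=0.071325\ldots,\qquad\kappa_*=1/\gamma.
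\]
We also use the notation
\begin{align*}
\Gamma_\tau(w,\sigma)&=\E\min\{(\sqrt w+\sigma g)^2,\tau\},&
X_t&=\sqrt t\,\beta_{1/2}+\sqrt{1-t/2}\,g,\\
\Delta(p,w)&=L(\sqrt w\,\beta_p+g)-\gamma(1+pw),&
\Psi(p,\nu)&=L(\beta_p/\sqrt p+\sqrt\nu\,g)-\gamma(1+\nu).
\end{align*}

\begin{Lemma}\label{lem:concave}
The function $w\mapsto\Gamma_\tau(w,\sigma)$ is concave on $[0,\infty)$, strictly so if $\sigma,\tau>0$. Moreover, $\Delta(p,w)=o(w)$ as $w\to0$.
\end{Lemma}

\begin{proof}
The cases $\sigma=0$ and $\tau=0$ are clear, so by scaling let $\sigma=1$. Write $\tau=\rho^2$, $w=\mu^2$, $z=\rho\mu$ and $c=2\phi(\rho)e^{-\mu^2/2}$. Then $\partial_w\Gamma_\tau(w,1)$ equals
\[
H(\rho,\mu):=\frac1\mu\int_{-\rho}^\rho x\phi(x-\mu)\,dx=\PP(|\mu+g|\le\rho)-\frac{c\sinh z}{\mu}.
\]
With $\Lambda(z)=\coth z-1/z>0$, differentiation gives
\begin{equation}\label{H}
\partial_\rho H=\frac\rho\mu c\sinh z>0,\qquad\partial_\mu H=-\Lambda(z)\,\partial_\rho H<0.
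\end{equation}
This proves strict concavity. Now let $\rho$ be the median of $|\mu\beta_p+g|$. It is smooth in $(p,\mu)$, and (\ref{L}) gives
\begin{equation}\label{Dw}
\partial_w\Delta(p,w)=p\,(H(\rho,\mu)-\gamma).
\end{equation}
As $w\to0$, we have $\rho\to\rho_0$ and $H\to\gamma$. Since $\Delta(p,0)=0$, the last claim follows.
\end{proof}

\begin{Lemma}\label{lem:tstar}
\begin{enumerate}
\item[(a)] Equation (\ref{tstar}) has exactly one root $t_*\in(0,2)$. We have $\frac32<t_*<\frac85$, and $L(X_t)\ge\gamma$ for $0\le t\le t_*$.
\item[(b)] The median $\tau_*$ of $X_{t_*}^2$ satisfies $\sqrt{t_*}-\sqrt{\tau_*}\ge\sqrt{1-t_*/2}$.
\item[(c)] There are $\eta\in(0,\frac14)$ and a strictly decreasing function $K:[\frac12-\eta,\frac12+\eta]\to(\frac54,\infty)$ with $K(\frac12)=2/t_*$ and
\begin{equation}\label{Kineq}
\tfrac23K(p)+\tfrac13K(1-p)\ge2/t_*\qquad(\tfrac12-\eta\le p\le\tfrac12),
\end{equation}
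such that $\Psi(p,\nu)<0$ for all $\nu<K(p)-1$ sufficiently close to $K(p)-1$.
\end{enumerate}
\end{Lemma}

The proof is in Appendix~\ref{app:A}. Numerically $t_*\approx1.562$, but the proofs use only the bounds in (a).

The next two lemmas concern sequences. Here and below we suppress the sequence index, and $o(1)$ and $O(1)$ refer to it.

\begin{Lemma}\label{lem:test}
Fix $c>0$ and $\delta\in(0,1)$, and let $s\to\infty$. Suppose that $\|F\|_{2\to2}\le2$ and that $B=AF$ satisfies
\[
\E_i(By)_i^2\le\|Fy\|_2^2,\qquad L(By)\ge(c-o(1))\|Fy\|_2^2
\]
uniformly over $s$-sparse $y$. Let $y$ now be random, with independent coordinates and
\[
\E\|y\|_0\le(1-\delta)s,\qquad\E\|y\|_2^2=O(1),\qquad\E\|y-\E y\|_4^4\to0.
\]
Let $X=(By)_i$, where both $y$ and the independent uniform index $i$ are random. Then
\[
\E X^2\le\E\|Fy\|_2^2+o(1),\qquad L(X)\ge c\,\E\|Fy\|_2^2-o(1).
\]
\end{Lemma}

The proof is in Appendix~\ref{app:B}.

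\begin{Lemma}\label{lem:mix}
For every square integrable $R\ge0$, we have $L(Rg)\le\gamma\E R^2$. If $\nu>0$ is fixed, and a sequence satisfies $\E R^2\le\nu+o(1)$ and $L(Rg)\ge\gamma\nu-o(1)$, then $\E|R^2-\nu|\to0$.
\end{Lemma}

\begin{proof}
Put $\psi(r,\tau)=\gamma r+\tau/2-\E\min(rg^2,\tau)$. By (\ref{L}), $\psi\ge0$, with equality exactly when $\tau=\rho_0^2r$. If $\tau$ attains $L(Rg)$, then $\gamma\E R^2-L(Rg)=\E\psi(R^2,\tau)\ge0$.

Under the further hypotheses, this difference tends to zero, $\E R^2\to\nu$, and $\tau$ is bounded. Take any subsequence with $\tau\to\tau_0$. Since $\psi$ is Lipschitz in $\tau$, we have $\E\psi(R^2,\tau_0)\to0$. Continuity and the bound $\psi(r,\tau_0)\ge\gamma r-\tau_0/2$ give $|r-\tau_0/\rho_0^2|\le\varepsilon+C_\varepsilon\psi(r,\tau_0)$ for every $\varepsilon>0$. Thus $R^2$ converges in $L^1$ to a constant, which must be $\nu$.
\end{proof}

\begin{Lemma}\label{lem:sample}
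Let $s\le N$, and let $a$ be a random vector with $\E aa^*=I_n$ and $\E e^{\langle a,x\rangle}\le e^{\|x\|_2^2/2}$ for all $x$. Suppose that $L(\langle a,x\rangle)\ge\gamma\|x\|_2^2$ on $D\R^N_s$. Let $\kappa>\kappa_*$, and let the rows of $A$ be $m\ge C_\kappa s\log(eN/s)$ independent copies of $a$. Then $A$ satisfies the S-DRIP of order $s$ with ratio at most $\kappa$, with probability at least $1-e^{-c_\kappa m}$.
\end{Lemma}

\begin{proof}
We use the covering argument of \cite{VX16}. The set $D\R^N_s$ is a union of at most $(eN/s)^s$ subspaces of dimension at most $s$. Take an $\varepsilon$-net of size at most $(3/\varepsilon)^s$ in each unit sphere. At a net point $x$, apply Bernstein's inequality to $\langle a,x\rangle^2$ and Hoeffding's inequality to $\min(\langle a,x\rangle^2,\tau)$, where $\tau\le2$ attains $L(\langle a,x\rangle)$. By a union bound, $\E_i(Ax)_i^2\le1+\varepsilon$ and $L(Ax)\ge\gamma-\varepsilon$ at all net points, with the stated probability. For small $\varepsilon$, all unit $x\in D\R^N_s$ then satisfy
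\[
(\E_i(Ax)_i^2)^{1/2}\le\frac{\sqrt{1+\varepsilon}}{1-\varepsilon},\qquad\sqrt{L(Ax)}\ge\sqrt{\gamma-\varepsilon}-2\varepsilon.
\]
Choose $\varepsilon$ in terms of $\kappa$ and use (\ref{Lvec}).
\end{proof}

\section{Limits of the S-DRIP of Low Order}\label{sec:3}
In this section we first identify the ratios that matrices can have. We then show that these ratios do not suffice at order $t_*k$.

\subsection{The Attainable Constants}

\begin{Theorem}\label{thm:ratio}
Let $D\in\R^{n\times N}$ be a Parseval frame, and let $s\le N$.
\begin{enumerate}
\item[(a)] If $\min\{n,s\}\ge3$, every S-DRIP of order $s$ has ratio larger than $3$.
\item[(b)] For each $\kappa<\kappa_*$ there is $n_\kappa$, depending only on $\kappa$, such that every S-DRIP of order $s$ has ratio larger than $\kappa$ when $\min\{n,s\}\ge n_\kappa$.
\item[(c)] For each $\kappa>\kappa_*$, a Gaussian matrix with $m\ge C_\kappa s\log(eN/s)$ rows satisfies the S-DRIP of order $s$ with ratio at most $\kappa$, with probability at least $1-e^{-c_\kappa m}$.
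\end{enumerate}
\end{Theorem}

\begin{proof}
Put $r=\min\{n,s\}$. The set $D\R^N_s$ contains an $r$-dimensional subspace, spanned by columns of $D$. Under the S-DRIP, $A$ is injective there, so $m\ge r$.

(a) Suppose that $\theta_+\le3\theta_-$. Choose a plane in this subspace. If $m$ is odd, choose it orthogonal to $a_m$ and delete that row. The number of rows is now even, and $L(Ax)\ge\frac13\E_i(Ax)_i^2$ on the plane. In suitable coordinates, the vectors $\xi=Ax$ with $\E_i\xi_i^2=1$ are $\xi_i=r_i\sin(\varphi-\varphi_i)$, $\varphi\in[0,2\pi)$, where $\E_ir_i^2=2$.

A median $\tau$ of $\xi_i^2$ satisfies $L(\xi)\le\tau/2\le1-L(\xi)$, so $\frac23\le\tau\le\frac43$. We claim that $\E_i\min(\xi_i^2,\frac89)\ge\frac23$. If $\tau\le\frac89$, the left side is at least $L(\xi)+\tau/2$. Otherwise, the lower half contributes at least $\frac23L(\xi)\ge\frac29$ and the upper half contributes $\frac49$. Averaging over $\varphi$ and applying Jensen's inequality in $r_i^2$, we reach the contradiction
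\[
\frac23\le\frac2\pi\int_0^{\pi/2}\min\Big(2\sin^2\varphi,\frac89\Big)d\varphi
=\frac89-\frac2{9\pi}\Big(2\sqrt5-\arcsin\frac23\Big)<\frac23.
\]

(b) Suppose that the ratio is at most $\kappa$ along a sequence with $r\to\infty$, and scale so that $\theta_+=m$. Let the columns of $F\in\R^{n\times r}$ be an orthonormal basis of the subspace. By (\ref{Lvec}), Lemma~\ref{lem:test} applies with order $2r$, $c=1/\kappa$ and $y\sim N(0,I_r/r)$. Here $X$ has the law of $Rg$, where $R=\|F^*a_i\|_2/\sqrt r$ and $\E R^2\le1$. Lemma~\ref{lem:mix} gives $1/\kappa\le\gamma$.

(c) This is a case of Lemma~\ref{lem:sample}.
\end{proof}

\begin{Remark}
The hypothesis of \cite[Theorem 4.1]{HX25} is that $t<\frac43$ and
\[
\max\{1-\theta_-,\theta_+-1\}<\frac{t}{3+2^{2/q-2}-t}.
\]
The right side is below $\frac12$, so the ratio is below $3$. By (a), no matrix satisfies this hypothesis when $tk\ge3$ and $n\ge3$. Condition (\ref{gao}) with ratio $\kappa$ implies $t\ge(\kappa+1)^2/(4\kappa)$. By (b), it therefore requires $t>4$ when $k$ and $n$ are large.
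\end{Remark}

\begin{Remark}
Part (b) rests on the principle that typical projections are Gaussian scale mixtures \cite{Sud78,DF84}. Fickus and Mixon \cite{FM12} averaged over directions to limit erasure-robust frames, and Han and Xu \cite{HanXu} estimated the strong RIP constants of Gaussian matrices. Xia, Xu and Xu \cite{XXX24} proved the analogous optimality of Gaussian matrices for the bi-Lipschitz condition number.
\end{Remark}

\subsection{Failure of Recovery up to the Critical Order}

\begin{Theorem}\label{thm:fail}
Let $\kappa>\kappa_*$, $k\ge1$, $n\ge2k$, $D=I_n$ and $m\ge C_\kappa k\log(en/k)$. There is a matrix $A\in\R^{m\times n}$ satisfying the S-DRIP of order $t_*k$ with ratio at most $\kappa$, and there are $k$-sparse unit vectors $x_1,x_2$ with disjoint supports, such that $|Ax_1|=|Ax_2|$.
\end{Theorem}

The construction combines two known obstructions: the two Bernoulli columns of \cite[Remark 2.3]{VX16}, and the flat vectors used in sharpness examples for the RIP \cite{CZ14}. The following lemma shows that planting them does not worsen the ratio.

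\begin{Lemma}\label{lem:plant}
Let $x_1,x_2$ be orthonormal, with $\langle x_1\pm x_2,x\rangle^2\le t_*$ for all $s$-sparse unit vectors $x$. Let $a=\varsigma_1x_1+\varsigma_2x_2+G$, where $\varsigma_1,\varsigma_2$ are uniform signs, $G$ is standard Gaussian on $\{x_1,x_2\}^\perp$, and all three are independent. Then $a$ satisfies the hypotheses of Lemma~\ref{lem:sample} with $D=I_n$.
\end{Lemma}

\begin{proof}
Only the bound on $L$ needs proof. Fix an $s$-sparse unit vector $x$. Put $w_\pm=\langle x_1\pm x_2,x\rangle^2$, $t=w_++w_-\le2$ and $\sigma^2=1-t/2$. Then
\[
2L(\langle a,x\rangle)=\max_\tau\{\Gamma_\tau(w_+,\sigma)+\Gamma_\tau(w_-,\sigma)-\tau\}.
\]
If $t\le t_*$, concavity shows that replacing $(w_+,w_-)$ by $(t,0)$ does not increase the right side. Hence $L(\langle a,x\rangle)\ge L(X_t)\ge\gamma$.

Let $t>t_*$, so that $\sigma<\sigma_*:=\sqrt{1-t_*/2}$. Since $w_\pm\in[t-t_*,t_*]$, concavity gives
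\[
2L(\langle a,x\rangle)\ge\Gamma_{\tau_*}(t-t_*,\sigma)+\Gamma_{\tau_*}(t_*,\sigma)-\tau_*.
\]
By Jensen's inequality and $\sigma^2+t-t_*\ge\sigma_*^2$,
\[
\Gamma_{\tau_*}(t-t_*,\sigma)\ge\E\,\Gamma_{\tau_*}((t-t_*)g^2,\sigma)=\Gamma_{\tau_*}\big(0,\sqrt{\sigma^2+t-t_*}\big)\ge\Gamma_{\tau_*}(0,\sigma_*).
\]
Next, for $\sigma>0$,
\[
\Gamma_{\tau_*}(t_*,\sigma)=\tau_*-\int_{y^2\le\tau_*}(\tau_*-y^2)\frac1\sigma\phi\Big(\frac{\sqrt{t_*}-y}{\sigma}\Big)dy.
\]
The function $\sigma^{-1}\phi(b/\sigma)$ increases in $\sigma\in(0,b]$, and $\sqrt{t_*}-y\ge\sigma_*$ by Lemma~\ref{lem:tstar}(b). Thus $\Gamma_{\tau_*}(t_*,\sigma)\ge\Gamma_{\tau_*}(t_*,\sigma_*)$, and by continuity this also holds for $\sigma=0$. Altogether $L(\langle a,x\rangle)\ge L(X_{t_*})=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $x_1$ and $x_2$ equal $k^{-1/2}$ on two disjoint sets of size $k$, and zero elsewhere. For an $s$-sparse unit vector $x$ with $s=\lfloor t_*k\rfloor$, we have $\langle x_1\pm x_2,x\rangle^2\le s/k\le t_*$. Apply Lemmas~\ref{lem:plant} and \ref{lem:sample}. Every row satisfies $|\langle a_i,x_1\rangle|=|\langle a_i,x_2\rangle|=1$.
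\end{proof}

The example also works with $N>n$. If $n>2k$, replace a column $d_j$ of $I_n$ outside the two supports by two copies of $d_j/\sqrt2$. For $q$ close to one, the model (\ref{model}) fails beyond $t_*$ as well.

\begin{Corollary}\label{cor:l1}
Let $4-2t_*<q\le1$, a range that contains $q=1$. There is $t>t_*$ with the following property. For every $\kappa>\kappa_*$ and all large $k$, some matrix satisfies the S-DRIP of order $tk$ with ratio at most $\kappa$ for $D=I_{3k}$, while (\ref{model}) with $\epsilon=0$ fails to recover a $k$-sparse signal.
\end{Corollary}

\begin{proof}
At $h=1$, the function $h^{2-q}-(t_*-1)h^2$ has value $2-t_*$ and derivative $4-2t_*-q<0$. So we can choose $h\in(\frac12,1)$ and $t>t_*$ with $h^{2-q}-(t-1)h^2>2-t_*$.

Keep $x_1$ as above. Let $x_2$ be supported on other coordinates, with $\lfloor(k-2\sqrt k)h^{-q}\rfloor$ entries equal to $h/\sqrt k$ and one further entry chosen so that $\|x_2\|_2=1$. The square of that entry tends to $1-h^{2-q}>0$. We have
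\[
\|x_2\|_q^q\le(k-2\sqrt k)k^{-q/2}+1<\|x_1\|_q^q.
\]
The squared norm of $x_1\pm x_2$ outside its $\lfloor tk\rfloor$ largest entries tends to $h^{2-q}-(t-1)h^2>2-t_*$. Hence Lemmas~\ref{lem:plant} and \ref{lem:sample} apply for large $k$. Since $|Ax_2|=|Ax_1|$, the signal $x_1$ is not a minimizer.
\end{proof}

\section{S-DRIP for Stable Recovery above the Critical Order}\label{sec:4}
We now show that the order in Theorem~\ref{thm:fail} is sharp.

\begin{Theorem}\label{thm:main}
There is an absolute constant $q_0\in(0,\frac12]$ with the following property. Suppose that
\[
\mbox{(i)}\ \ 0<q\le q_0,\ t>t_*,\qquad\mbox{or}\qquad\mbox{(ii)}\ \ 0<q\le\tfrac12,\ t>t_*(1+q^2/2).
\]
Then there are $\kappa>\kappa_*$, $C$ and $k_0$, depending only on $q$ and $t$, such that the following holds. Let $k\ge k_0$, let $D$ be a Parseval frame, and let $A$ satisfy the S-DRIP of order $tk$ with $\theta_+/\theta_-\le\kappa$. For every $x_0\in\R^n$, every solution $\hat x$ of (\ref{model}) satisfies
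\begin{equation}\label{bound}
\min\{\|\hat x-x_0\|_2,\|\hat x+x_0\|_2\}\le C\left(\frac{\epsilon}{\sqrt{\theta_+}}+\frac{\sigma_k(D^*x_0)_q}{k^{1/q-1/2}}\right).
\end{equation}
\end{Theorem}

The proof needs two lemmas. For $z\in\R^N$ and $\lambda>0$, set
\[
S_\lambda(z)=\sum_j\min\{1,|z_j|/\lambda\},\qquad V_\lambda(z)=\sum_j|z_j|(\lambda-|z_j|)_+.
\]
Suppose that each $z_j$ is kept independently with probability $\min\{1,|z_j|/\lambda\}$, and is then divided by that probability. The resulting vector has mean $z$, expected support size $S_\lambda(z)$, and total variance $V_\lambda(z)$. This is a version of Maurey's empirical method. It plays the role of the sparse convex decompositions in \cite{CZ14,HX25}.

\begin{Lemma}\label{lem:rigid}
Consider a sequence of pairs $(A,D)$ satisfying the S-DRIP of order $s\to\infty$, with $n\ge s$, $\theta_+=m$ and $\theta_-\ge(\gamma-o(1))m$. Let $\|z\|_2=O(1)$, $\|z\|_1=O(\sqrt s)$ and $\xi=ADz$.
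\begin{enumerate}
\item[(a)] We have $\E_i\xi_i^2-\|Dz\|_2^2\to0$.
\item[(b)] Fix $p\in[\frac12-\eta,\frac12+\eta]$, $\delta\in(0,1)$ and $1<M<K(p)$. Suppose also that $\|Dz\|_2\to1$, and that there are sets $J$ with $\limsup|J|/m\le p$ and $\|\xi_{J^c}\|_2^2=o(m)$. Then eventually there is $\lambda>0$ with
\[
S_\lambda(z)=(1-\delta)s,\qquad V_\lambda(z)\ge M-1.
\]
\end{enumerate}
\end{Lemma}

For $M>1$ and $x\ge0$, let $f_M(x)=2x-x^2+(x-M)_+^2/M$, and put $f=f_{5/4}$. Then $f_M\le f$ for $M\ge\frac54$. Considering $|z_j|\le\lambda$ and $|z_j|>\lambda$ separately gives the identity
\begin{equation}\label{identity}
\sum_jf_M\Big(\frac{M|z_j|}{\lambda}\Big)=MS_\lambda(z)+\frac M{\lambda^2}\Big(V_\lambda(z)-(M-1)\|z\|_2^2\Big).
\end{equation}

\begin{Lemma}\label{lem:cone}
Let $0<q\le\frac12$, let $z^1$ be $k$-sparse, and let $\|z^2\|_q\le\|z^1\|_q$. Put $u=z^1-z^2$ and $v=z^1+z^2$, and let $\alpha,\alpha'>0$.
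\begin{enumerate}
\item[(a)] We have $\|u\|_1\le2\sqrt k\|u\|_2$ and $\sum_jf(\alpha|u_j|)\le(2+q^2)k$, and likewise for $v$.
\item[(b)] There is an absolute constant $q_1>0$ such that, for $q\le q_1$,
\[
\frac23\sum_jf(\alpha|u_j|)+\frac13\sum_jf(\alpha'|v_j|)\le2k+\alpha\alpha'|\langle u,v\rangle|.
\]
\end{enumerate}
\end{Lemma}

These lemmas are proved in Appendices~\ref{app:C} and \ref{app:D}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $K(\frac12-\eta)>2/t_*$, we can choose $0<q_0\le\min\{q_1,\frac12\}$ with
\begin{equation}\label{q0}
2+q_0^2\le t_*K(\tfrac12-\eta).
\end{equation}
Suppose that the theorem fails for some $q$ and $t$. For $l=1,2,\dots$, take a counterexample with $\kappa=\kappa_*+1/l$, $C=l$ and $k\ge l$. Put $s=\lfloor tk\rfloor$, and rescale so that $\theta_+=m$ and the left side of (\ref{bound}) equals one. Then
\[
\theta_-\ge(\gamma-o(1))m,\qquad\epsilon^2=o(m),\qquad\sigma:=\sigma_k(D^*x_0)_q=o(k^{1/q-1/2}).
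\]
Let $I=\{i:\langle a_i,x_0\rangle\langle a_i,\hat x\rangle\ge0\}$. Changing the sign of $\hat x$ if necessary, we have $|I|\ge m/2$. The constraint in (\ref{model}) reads
\begin{equation}\label{split}
\|A_I(x_0-\hat x)\|_2^2+\|A_{I^c}(x_0+\hat x)\|_2^2\le\epsilon^2.
\end{equation}
If $n\le s$, then $D\R^N_s=\R^n$ and (\ref{split}) gives $\theta_-\le\epsilon^2$. So $n>s$ eventually. Pass to a subsequence with $|I^c|/m\to p\le\frac12$.

\emph{Step 1: removal of the tail.} Fix a small $\delta>0$, and let $k_1=\lceil\delta k\rceil$ and $k'=k+2k_1$. Append $k_1$ zero columns to $D$, which changes none of the hypotheses. Define $z^1$ by keeping the $k+k_1$ largest of the original entries of $D^*x_0$, and placing $\sigma k_1^{-1/q}$ in each new coordinate. Let $z^2=D^*\hat x$. Then $z^1$ is $k'$-sparse and
\[
\|z^2\|_q\le\|D^*x_0\|_q\le\|z^1\|_q.
\]
The vector $e=z^1-D^*x_0$ has $\|e\|_q^q\le2\sigma^q$ and $\|e\|_\infty\le\sigma k_1^{-1/q}$. Hence $\|e\|_2\to0$ and $\|e\|_1=o(\sqrt k)$. By Lemma~\ref{lem:rigid}(a), $\|ADe\|_2^2=o(m)$. Put
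\[
u=z^1-z^2=D^*(x_0-\hat x)+e,\qquad v=z^1+z^2=D^*(x_0+\hat x)+e.
\]
Both have norm at least $1-o(1)$. So their normalizations $\bar u,\bar v$ satisfy $\|D\bar u\|_2\to1$ and $\|D\bar v\|_2\to1$. By Lemma~\ref{lem:cone}(a), $\bar u$ and $\bar v$ have $\ell_1$ norms $O(\sqrt s)$. By (\ref{split}),
\begin{equation}\label{split2}
\|A_ID\bar u\|_2^2+\|A_{I^c}D\bar v\|_2^2=o(m).
\end{equation}

\emph{Step 2: one vector.} Let $p_1=\max\{p,\frac12-\eta\}$ and $M=K(p_1)-\delta\ge\frac54$. Apply Lemma~\ref{lem:rigid}(b) to $\bar u$ with $J=I^c$, and let $\lambda$ be the resulting number. By (\ref{identity}) and Lemma~\ref{lem:cone}(a),
\begin{equation}\label{one}
M(1-\delta)s\le\sum_jf(M|\bar u_j|/\lambda)\le(2+q^2)k'.
\end{equation}
Divide by $k$, pass to the limit, and then let $\delta\to0$. This gives $tK(p_1)\le2+q^2$. As $K(p_1)\ge2/t_*$, case (ii) is contradicted. In case (i), (\ref{q0}) forces $p_1>\frac12-\eta$, so $p_1=p$.

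\emph{Step 3: both vectors.} Apply Lemma~\ref{lem:rigid}(a) to $\bar u\pm\bar v$ and polarize. With (\ref{split2}) and the Cauchy--Schwarz inequality on $I$ and $I^c$, this gives
\[
\langle D\bar u,D\bar v\rangle=\E_i(AD\bar u)_i(AD\bar v)_i+o(1)=o(1).
\]
Since $\|\bar u-D^*D\bar u\|_2\to0$, also $\langle\bar u,\bar v\rangle\to0$.

Apply Lemma~\ref{lem:rigid}(b) to $\bar v$, with $J=I$ and $M'=K(1-p)-\delta\ge\frac54$. We obtain a number $\lambda'$ and the analogue of the first inequality in (\ref{one}). From $\frac14\le V_\lambda(\bar u)\le\lambda^2S_\lambda(\bar u)$ we get $\lambda^{-2}\le4s$, and likewise for $\lambda'$. Lemma~\ref{lem:cone}(b) now yields
\[
\Big(\frac23M+\frac13M'\Big)(1-\delta)s\le2k'+\frac{MM'}{\lambda\lambda'}|\langle\bar u,\bar v\rangle|=2k'+o(k).
\]
Taking limits as before gives $t\,(\frac23K(p)+\frac13K(1-p))\le2$. By (\ref{Kineq}), $t\le t_*$, which contradicts (i).
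\end{proof}

Call $t>0$ \emph{admissible for $q$} if the conclusion of Theorem~\ref{thm:main} holds for some $\kappa>\kappa_*$, $C$ and $k_0$. Theorem~\ref{thm:ratio} explains this definition: bounds $\kappa<\kappa_*$ are void for large $k$ and $n$, while Gaussian matrices meet every bound $\kappa>\kappa_*$. Theorems~\ref{thm:fail} and \ref{thm:main} and Corollary~\ref{cor:l1} give the answer to our question.

\begin{Corollary}
For $0<q\le q_0$, an order $t$ is admissible if and only if $t>t_*$. No $t\le t_*$ is admissible for any $q\in(0,1]$. For $q=1$, the infimum of the admissible orders is strictly larger than $t_*$.
\end{Corollary}

\begin{Remark}\label{rem:linear}
Let $u$ be a unit vector with $2k$ equal nonzero entries. The projection $I_n-uu^*$ has RIP bounds $1-t/2$ and $1$ at order $tk$, and it identifies two different $k$-sparse vectors. Its ratio is at most $\kappa_*$ whenever $t\le2-2\gamma=1.857\ldots$. In this range, recovery cannot be deduced from the D-RIP of a single submatrix $A_I$, which is the method of \cite{Gao17,HX25}. Theorem~\ref{thm:main} goes below this barrier for every $q\le\frac12$, since $\frac98t_*<1.8$.
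\end{Remark}

\section{Conclusion}\label{sec:5}
With linear measurements, an RIP of any order $tk$ can certify sparse recovery. With phaseless measurements, an S-DRIP with ratio bound $\kappa>\kappa_*$ can do so exactly when $t>t_*\approx1.562$. The $\ell_q$-analysis model attains this threshold for all small $q$, and the $\ell_1$-analysis model does not. Our proof gives no numerical values for $q_0$, $\kappa$, $C$ and $k_0$, and the counterexamples do not cover the single borderline bound $\kappa=\kappa_*$. The exact critical order for $q=1$, and the largest sufficient ratio for each $t\in(t_*,2)$, are not determined here.

\section*{Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{The Proof of Lemma \ref{lem:tstar}}\label{app:A}
\begin{proof}
(a) Put $w=\mu^2=t/(1-t/2)$, so that $L(X_t)-\gamma=(1-t/2)\Delta(\frac12,w)$. Let $\rho=\rho(\mu)$ be the median of $|\mu\beta_{1/2}+g|$, and let $z=\rho\mu$. The equation for the median and its derivative are
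\begin{equation}\label{median}
2\bar\Phi(\rho)=e^{-\mu^2/2}\int_{-\rho}^\rho\phi(x)e^{\mu x}dx,\qquad\rho'=\frac{\sinh z}{e^{\mu^2/2}+\cosh z}.
\end{equation}
By (\ref{H}) and (\ref{Dw}), $\partial_w^2\Delta(\frac12,w)$ has the sign of $Y(\mu)=\rho'-\Lambda(z)$. For small $\mu$ we have $\rho'\sim z/2$ and $\Lambda\sim z/3$, so $Y>0$. We show that $Y$ has at most one zero.

Suppose first that $\rho^2\ge2$. Using $\bar\Phi(\rho)<\phi(\rho)/\rho$ and $\phi(x)\ge\phi(\rho)$ in (\ref{median}), we get $e^{\mu^2/2}>\rho^2z^{-1}\sinh z\ge2z^{-1}\sinh z$. Hence
\[
\rho'<(2/z+\coth z)^{-1}\le\Lambda(z).
\]
The last step is equivalent to the Wilker-type inequality
\[
z^2+z\sinh z\cosh z-2\sinh^2z=\sum_{j\ge2}\Big(\frac j2-1\Big)\frac{(2z)^{2j}}{(2j)!}\ge0.
\]
So every zero of $Y$ has $\rho^2<2$. Next, (\ref{median}) gives
\[
\rho''=(\rho+\mu\rho')(\rho'\coth z-\rho'^2)-\mu\rho'(1-\rho'\coth z).
\]
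At a zero of $Y$, substitute $\rho'=\Lambda$ and $1-\Lambda\coth z=\Lambda'+\Lambda/z$, where $\Lambda'=d\Lambda/dz$. We obtain
\[
Y'=\rho\Big(\frac\Lambda z-\Lambda'\Big)-2\mu\Lambda\Lambda'
=\frac{\Lambda\Lambda'}{\rho z}\Big[\rho^2\Big(\frac1{\Lambda'}-\frac z\Lambda\Big)-2z^2\Big].
\]
We have $\Lambda\le z/3$. Also $\Lambda'=z^{-2}-\sinh^{-2}z\ge1/(3+z^2)$, because $\sinh^2z\ge z^2+z^4/3$. The bracket is therefore at most $(\rho^2-2)z^2<0$. Thus $Y'<0$ at every zero, and there is at most one.

Now $\Delta(\frac12,w)=o(w)$ at zero, and $\Delta(\frac12,w)\le\frac12-\gamma(1+w/2)\to-\infty$. So this function is first strictly convex and positive, and then strictly concave. It has exactly one positive zero $w_*=\mu_*^2$, it is positive on $(0,w_*)$, and $\partial_w\Delta(\frac12,w_*)<0$.

To locate the zero, we use tabulated normal values and the formula
\[
\int_{-\rho}^\rho x^2\phi(x-\mu)dx=(1+\mu^2)\PP(|\mu+g|\le\rho)-(\mu+\rho)\phi(\mu-\rho)+(\mu-\rho)\phi(\mu+\rho),
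\]
valid for every $\rho>0$. For $\mu=2.5$, the choice $\tau=1.5^2$ in (\ref{L}) gives
\[
L(\mu\beta_{1/2}+g)>0.301>0.295>\gamma(1+\mu^2/2).
\]
For $\mu=2.8$, the event $|\mu\beta_{1/2}+g|\le1.6$ has probability above $0.502$. The second moment on this event gives
\[
L(\mu\beta_{1/2}+g)<0.3495<0.3505<\gamma(1+\mu^2/2).
\]
Hence $2.5<\mu_*<2.8$, and $t_*=2w_*/(2+w_*)\in(\frac32,\frac85)$.

(b) Since $\mu_*>2.5$,
\[
2\PP(|\mu_*\beta_{1/2}+g|\le\mu_*-1)\ge1-2\bar\Phi(1.5)+\bar\Phi(1)-\bar\Phi(4)>1.
\]
So $\rho(\mu_*)\le\mu_*-1$. Multiply by $\sqrt{1-t_*/2}$.

(c) The function $\Psi(p,\nu)=\nu\Delta(p,1/(p\nu))$ is smooth and vanishes at $(\frac12,2/w_*)$. At this point, with $\tau=\rho(\mu_*)^2$,
\begin{align*}
\partial_\nu\Psi&=-w_*\partial_w\Delta(\tfrac12,w_*)>0,\\
\partial_p\Psi&=\nu\big[\Gamma_\tau(w_*,1)-\Gamma_\tau(0,1)-w_*\partial_w\Gamma_\tau(w_*,1)\big]>0,
\end{align*}
the latter by strict concavity. The implicit function theorem gives a smooth curve of zeros $\nu=K(p)-1$, with $K(\frac12)=2/t_*>\frac54$ and $K'(\frac12)<0$. The left side of (\ref{Kineq}) has derivative $\frac13K'(\frac12)<0$ at $p=\frac12$. All the claims follow for small $\eta$.
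\end{proof}

\section{The Proof of Lemma \ref{lem:test}}\label{app:B}
\begin{proof}
Splitting an arbitrary vector $x$ into $s$-sparse blocks gives
\begin{equation}\label{blocks}
\E_i(Bx)_i^2\le4(1+\|x\|_0/s)\|x\|_2^2.
\end{equation}
The variable $\|y\|_0$ is a sum of independent Bernoulli variables. Hence $\|y\|_0/s$ has bounded moments of every order, and $\PP(\|y\|_0>s)\to0$. By independence, $\E\|y\|_2^4=O(1)$. So by H\"older's inequality, $\E_i(By)_i^2$ and $\|Fy\|_2^2$ are bounded in $L^{4/3}$ as functions of $y$, and are uniformly integrable. Discarding the event $\|y\|_0>s$ gives the bound on $\E X^2$, and also
\[
\E_yL(By)\ge c\,\E\|Fy\|_2^2-o(1),
\]
where $L(By)$ is computed for fixed $y$. It remains to prove $\E_yL(By)\le L(X)+o(1)$.

Fix $\tau$, and put $Z_\tau(y)=\E_i\min\{(By)_i^2,\tau\}$. Let $h_2(x)=2\sqrt\tau(|x|-\sqrt\tau)_+$ and $h_1(x)=\min(x^2,\tau)+h_2(x)$. Both are convex and $2\sqrt\tau$-Lipschitz. For either of them, the convex function $U(y)=\E_ih((By)_i)$ has the subgradient $w=m^{-1}B^*h'(By)$. For any index set $T$,
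\[
\|w_T\|_2^2=\langle w,w_T\rangle\le2\sqrt\tau\,\big(\E_i(Bw_T)_i^2\big)^{1/2},
\]
so (\ref{blocks}) gives $\|w_T\|_2^2\le16\tau(1+|T|/s)$.

Let $y'$ be an independent copy of $y$, and let $y^{(j)}$ be $y$ with $y_j$ replaced by $y_j'$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} and convexity give
\begin{align*}
\operatorname{Var}U(y)&\le\sum_j\E\big(U(y)-U(y^{(j)})\big)_+^2\le\E\sum_jw_j^2(y_j-y_j')^2\\
&\le16\tau\,\E\big[(1+\|y-y'\|_0/s)\|y-y'\|_\infty^2\big].
\end{align*}
This tends to zero by the Cauchy--Schwarz inequality, since $\E\|y-y'\|_4^4\to0$. Thus $\operatorname{Var}Z_\tau\to0$. As $Z_\tau$ is $1$-Lipschitz in $\tau$, we get $\E\sup_{\tau\le b}|Z_\tau-\E Z_\tau|\to0$ for each fixed $b$.

On the event $2\E_i(By)_i^2\le b$, the maximum defining $L(By)$ is attained in $[0,b]$. There $L(By)\le L(X)+\sup_{\tau\le b}|Z_\tau-\E Z_\tau|$. By uniform integrability, the contribution of the complementary event to $\E_yL(By)$ is uniformly small for large $b$.
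\end{proof}

\section{The Proof of Lemma \ref{lem:rigid}}\label{app:C}
\begin{proof}
We first prove the following claim. Let $\nu>0$ and $\delta\in(0,1)$ be fixed, and suppose that
\begin{equation}\label{hyp}
\lambda=O(s^{-1/2}),\qquad S_\lambda(z)\le(1-\delta)s,\qquad V_\lambda(z)\le\nu.
\end{equation}
Then
\begin{equation}\label{claim}
\E_i\xi_i^2\le\|Dz\|_2^2+o(1),\qquad L(\xi+\sqrt\nu g)\ge\gamma(\|Dz\|_2^2+\nu)-o(1).
\end{equation}

\emph{Step 1: a sparse vector with mean $z$.} Let $r=\lfloor\delta s/4\rfloor$. Let the columns of $Q$ be an orthonormal basis of the span of $r$ linearly independent columns of $D$. Put $F=[D,Q]$, $B=AF$ and $s'=s-r$. Then $F$ maps $s'$-sparse vectors into $D\R^N_s$. Since $m\ge s\to\infty$, (\ref{Lvec}) shows that Lemma~\ref{lem:test} applies with order $s'$ and $c=\gamma$.

Define $y\in\R^{N+r}$ with independent coordinates, whose variances we denote by $v_j$. The first $N$ coordinates are the random sparsification of $z$ described in Section~\ref{sec:4}. They satisfy $|y_j-z_j|\le\lambda$ and $\nu_0:=\sum_{j\le N}v_j\|d_j\|_2^2\le\nu$. The last $r$ coordinates are uniform signs times $\sqrt{(\nu-\nu_0)/r}$. Then
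\[
\E\|y\|_0\le(1-\delta/2)s',\qquad\sum_jv_j\le2\nu,\qquad\E\|Fy\|_2^2=\|Dz\|_2^2+\nu.
\]
Choose $\omega=C_1s^{-1/2}$, with a constant $C_1$ so large that $\|y-\E y\|_\infty\le\omega/2$ and $2\nu/\omega^2\le s'/2$. In particular $\E\|y-\E y\|_4^4\to0$. With $W_i=\sum_jB_{ij}(y_j-\E y_j)$, and with $i$ and $y$ both random, Lemma~\ref{lem:test} gives
\begin{equation}\label{first}
\E_i\xi_i^2+\E W_i^2\le\|Dz\|_2^2+\nu+o(1),\quad L(\xi_i+W_i)\ge\gamma(\|Dz\|_2^2+\nu)-o(1).
\end{equation}

\emph{Step 2: a sparse Gaussian vector with the same covariance.} Let $\zeta_j=\omega\chi_jg_j$, where the $g_j$ are standard normal, the $\chi_j$ are Bernoulli with mean $v_j/\omega^2\le\frac14$, and all are independent. Then $\E\|\zeta\|_0\le s'/2$, $\E\|\zeta\|_2^2\le2\nu$, $\E\|\zeta\|_4^4\le6\omega^2\nu$ and $\E\|F\zeta\|_2^2=\nu$. Given $i$ and $\chi$, the variable $(B\zeta)_i$ is centered normal with variance
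\[
R_i^2=\sum_jc_{ij}\chi_j,\qquad c_{ij}=\omega^2B_{ij}^2.
\]
Lemmas~\ref{lem:test} and \ref{lem:mix} yield $\E_i\E_\chi|R_i^2-\nu|\to0$. Since $\E_yW_i^2=\E_\chi R_i^2$, the first part of (\ref{claim}) follows from (\ref{first}). Moreover, after $o(m)$ rows are discarded, $\E_\chi|R_i^2-\nu|\to0$ uniformly over the remaining rows.

\emph{Step 3: a central limit theorem for the rows.} As in Raikov's theorem, concentration of a sum of squares implies the Lindeberg condition. Take any sequence of remaining rows $i$. Fix $\varepsilon>0$, and let $Z=\sum_{j:c_{ij}>\varepsilon}c_{ij}\chi_j$. We have $\E Z\le\nu+o(1)$, and
\[
\PP(Z=0)=\prod_{j:c_{ij}>\varepsilon}(1-\E\chi_j)\ge\exp(-2\E Z/\varepsilon).
\]
By independence and Jensen's inequality,
\[
\PP(Z=0)\,\E Z\le\E|Z-\E Z|\le\E_\chi|R_i^2-\E_\chi R_i^2|\to0.
\]
Therefore $\sum_{j:c_{ij}>\varepsilon}B_{ij}^2v_j=\E Z\to0$. All other summands of $W_i$ are bounded by $\sqrt\varepsilon$. The Lindeberg central limit theorem gives $W_i\Rightarrow\sqrt\nu g$.

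Since the sequence of rows was arbitrary, this convergence is uniform over the remaining rows in the bounded Lipschitz metric. For bounded $\tau$, the functions $x\mapsto\min\{(\xi_i+x)^2,\tau\}$ are uniformly bounded and Lipschitz. Only bounded $\tau$ matter in (\ref{L}), because the second moments are bounded. Hence $L(\xi_i+W_i)-L(\xi+\sqrt\nu g)\to0$, which proves (\ref{claim}).

\emph{Proof of (a).} Take $\lambda=C_2s^{-1/2}$, with $C_2$ so large that $S_\lambda(z)\le\|z\|_1/\lambda\le s/2$. Then $V_\lambda(z)\le\lambda\|z\|_1=O(1)$, so (\ref{claim}) holds for every large fixed $\nu$. Consider any subsequence with $\|Dz\|_2^2\to b_0$ and $\E_i\xi_i^2\to b$. We have $b\le b_0$. By Lemma~\ref{lem:concave} and Jensen's inequality, replacing $\xi$ by its root mean square does not decrease $L(\xi+\sqrt\nu g)$. Thus
\[
\gamma(b_0+\nu)\le L(\sqrt b+\sqrt\nu g)=\gamma(b+\nu)+\nu\Delta(1,b/\nu).
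\]
The last term tends to zero as $\nu\to\infty$, so $b=b_0$.

\emph{Proof of (b).} Choose $\nu\in(M-1,K(p)-1)$ with $\Psi(p,\nu)<0$. If $\|z\|_0>(1-\delta)s$, choose $\lambda$ with $S_\lambda(z)=(1-\delta)s$. Then $\lambda\le\|z\|_1/((1-\delta)s)=O(s^{-1/2})$. Otherwise, choose $\lambda\le s^{-1/2}$ below all nonzero $|z_j|$, so that $V_\lambda(z)=0$. If (b) fails, then (\ref{hyp}), and hence (\ref{claim}), holds along a subsequence.

Enlarge $J$ so that $|J|/m\to p$. By (a), the root mean squares of $\xi$ on $J$ and on $J^c$ tend to $p^{-1/2}$ and $0$. Jensen's inequality on each of these two sets gives
\[
\gamma(1+\nu)\le\limsup L(\xi+\sqrt\nu g)\le L(\beta_p/\sqrt p+\sqrt\nu g).
\]
This contradicts $\Psi(p,\nu)<0$.
\end{proof}

\section{The Proof of Lemma \ref{lem:cone}}\label{app:D}
\begin{proof}
Let $T$ be the support of $z^1$, and let $P=\{j:u_jv_j>0\}=\{j:|z^1_j|>|z^2_j|\}\subseteq T$. On $T^c$ we have $|u_j|=|v_j|=|z^2_j|$. The hypothesis gives
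\begin{equation}\label{cone}
\sum_{j\notin T}|u_j|^q\le\sum_{j\in P}\big(|z^1_j|^q-|z^2_j|^q\big)\le\sum_{j\in P}\min\{|u_j|,|v_j|\}^q.
\end{equation}
Put $x_j=\alpha|u_j|$, $y_j=\alpha'|v_j|$ and $b_0=1+q^2/2$. We use the bounds
\begin{equation}\label{fb}
f(x)\le1-\tfrac15(x-1)^2,\qquad f(x)\le2x,\qquad f(x)\le b_0x^q.
\end{equation}
The first two are immediate, and so is the third for $x\ge1$. For $0<x<1$, the inequality $x^{-q}\le1-q+q/x$ gives
\[
x^{-q}f(x)\le(2-x)\big((1-q)x+q\big)\le1+\frac{q^2}{4(1-q)}\le b_0.
\]

(a) By (\ref{cone}), $\|u\|_q^q\le2k^{1-q/2}\|u\|_2^q$. H\"older's inequality $\|u\|_1^{2-q}\le\|u\|_q^q\|u\|_2^{2-2q}$ then gives the $\ell_1$ bound. By (\ref{cone}) and (\ref{fb}),
\[
\sum_jf(x_j)\le\sum_{j\in T}\big(f(x_j)+b_0x_j^q\big).
\]
Let $h=b_0q\le\frac98q\le\frac9{16}$. Since $x^q\le1+q(x-1)$, each summand is at most
\[
b_0+\max_x\{f(x)+h(x-1)\}=1+b_0+\frac{h^2}4+\Big(h-\frac12\Big)_+^2\le1+b_0+\frac{h^2}3\le2+q^2.
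\]
The argument for $v$ is the same.

(b) Write $F_j=\frac23f(x_j)+\frac13f(y_j)$. Suppose first that $\alpha'/\alpha\notin[\frac12,2]$. Let $(r_j)$ be whichever of $(x_j)$ and $(y_j)$ has the larger scale factor, and let $b=b_0(2+2^{-q})/3$. On $T^c$, (\ref{fb}) gives $F_j\le br_j^q$. On $T$,
\[
F_j+br_j^q\le1-\frac{(r_j-1)^2}{15}+b+bq(r_j-1)\le1+b+\frac{15}4b^2q^2=2-\frac{q\log2}3+O(q^2).
\]
For small $q$, this and (\ref{cone}) give $\sum_jF_j\le2k$.

Now suppose that $\alpha'/\alpha\in[\frac12,2]$. Put $r_j=\sqrt{x_jy_j}$, $c=q/(2-q)$ and $b=1+c$. Since $r_j$ lies between $x_j$ and $y_j$, we have $F_j\le1-(r_j-1)^2/15$. The function $\psi(r)=1+cr^2-br^q$ is convex, with $\psi(1)=\psi'(1)=0$. So $\psi\ge0$, and
\begin{equation}\label{c1}
F_j-cr_j^2\le2-br_j^q\qquad(j\in P).
\end{equation}
If $c\le\frac1{30}$, the inequality $r^2\le2+2(r-1)^2$ gives
\begin{equation}\label{c2}
F_j+cr_j^2\le2\qquad(j\in T\setminus P).
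\end{equation}
Finally, for small $q$ we claim that
\begin{equation}\label{c3}
F_j+cr_j^2\le br_j^q\qquad(j\notin T).
\end{equation}
On $[\frac1{16},\infty)$ we have $\psi''=O(q)$ uniformly, so $\psi(r)\le(r-1)^2/15$ there for small $q$. This proves (\ref{c3}) when $r_j\ge\frac1{16}$. If $r_j<\frac1{16}$ and $j\notin T$, then $\max\{x_j,y_j\}\le\sqrt2r_j$, and hence $F_j+cr_j^2\le4r_j\le\sqrt{r_j}\le br_j^q$.

Summing (\ref{c1})--(\ref{c3}) and using (\ref{cone}), we obtain
\[
\sum_jF_j-c\,\alpha\alpha'\langle u,v\rangle\le2k+b\Big(\sum_{j\notin T}r_j^q-\sum_{j\in P}r_j^q\Big)\le2k.
\]
Since $c\le1$ and all smallness conditions on $q$ are absolute, (b) follows.
\end{proof}

\end{document}
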